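# THE COST OF ESTIMATING THE CLASS PARAMETERS IN MPM SEGMENTATION: ANALYSIS WITHOUT MIXING ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

The EM/MPM algorithm segments an image using class means and variances estimated from that same image. We bound the resulting loss relative to the optimal segmentation with known parameters. The classes are Gaussian, with parameters in a known compact convex set that excludes label switching. The labels may have any known distribution whose single-pixel conditional probabilities are bounded below, which includes the Potts model at every positive temperature. The parameters are estimated by maximum likelihood, or by EM started from a histogram fit.

We prove that the expected squared error of the posterior marginals, *summed over all $N$ pixels* and averaged over the noise level, is bounded independently of $N$. At most noise levels the expected number of additional misclassified pixels is also bounded, provided that the true variances are equal or the prior is a two-class Potts model with positive interaction. In the remaining cases it is $O(N^{1/4})$ at most noise levels. With equal variances it is $O(\sqrt N)$ at every interior parameter value, and for certain priors no method improves this worst-case order. The results concern accuracy, not running time.

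## 1 INTRODUCTION

This paper concerns unsupervised segmentation. Each of the $N$ pixels of an image belongs to one of $L$ classes, and the labels must be recovered although the gray-level mean and variance of each class are unknown. If these parameters were known, the expected number of errors would be minimized by the "maximizer of the posterior marginals" (MPM) estimate [2], which gives each pixel its most probable label. The EM/MPM algorithm [1, 3] estimates the parameters by the EM algorithm [4] and substitutes them into the MPM estimate.

Comer and Delp [1] analyzed this algorithm as the number of Gibbs sampler sweeps grows. They concluded that it approaches the minimum number of errors, provided that the EM estimates are near the true parameters. This proviso raises two questions. How near are the estimates, and how many pixels does the remaining error cost? Continuity in the parameters gives no answer for large images. A parameter error acts on all pixels at once, and its effects can accumulate when the labels are strongly dependent.

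Earlier answers to the second question rely on weak dependence. For independent labels and two Gaussian classes with common covariance, the excess error rate is of order $1/N$ [5]. For hidden Markov chains, the error of the posterior marginals [6] and the excess risk of the plug-in rule [7] have been bounded in terms of the parameter error, using the uniform forgetting of the chain. A Markov random field with strong interaction has no such property. On the first question, maximum likelihood is known to be consistent for partially observed Gibbs fields, even with phase transitions [8]. For two spherical classes, a $\sqrt N$-consistent estimate that ignores an arbitrary dependence among the labels is given in [9].

We address both questions without assuming stationarity, decay of correlations, or a Markov property. First, we show that the estimates are within $O(N^{-1/2})$ of the truth. Second, we show that at most noise levels the total error they cause in the posterior marginals does not grow with the image. The same holds for the number of additional misclassified pixels when the variances are equal, and in the two-class Potts model of [1]. Third, we show that for general priors the exceptional noise levels cannot be removed.

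Our starting point is Verdú's identity [10], which equates a mismatch loss, integrated over the noise level, with a relative entropy. A version for discrete channels that allows channel mismatch appears in [11]. Averaging over an amount of side information also replaces mixing assumptions in [12]. Verdú's identity applies to one fixed wrong model and to the estimation of gray levels. The work here lies in treating a parameter chosen from the image itself, and in passing from gray levels to labels. We also adapt the likelihood-ratio method of [13] and the strong identifiability argument of [14]. The worst-case example uses a random code within the $\sqrt N$ window around capacity [15].

Section 2 describes the image models and Section 3 the procedures. Section 4 states the results, and the appendices contain the proofs.

## 2 IMAGE MODELS

The label field $X$ and the observed image $Y$ are defined on a rectangular lattice $S$ of $N$ pixels, with both sides at least 2. Labels take values in $\{1,\dots,L\}$, where $L\ge2$. We write $\mathcal C$ for the collection of single pixels and of horizontally or vertically adjacent pairs.

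### 2.1 Model for the Label Field

Our only assumption on the probability mass function $p$ of $X$ is that, for some $\kappa>0$,

$$p(x)\ge\kappa\,p(x_{S\setminus s})\qquad\text{for all }x\text{ and }s. \tag{1}$$

Thus each label has conditional probability at least $\kappa$ given all the others. The Potts model used in [1],

$$p(x)\propto\exp\Big(-\beta\sum_{\{r,s\}\in\mathcal C}1\{x_r\ne x_s\}-\sum_s\gamma_{x_s}\Big), \tag{2}$$

satisfies Equation 1 for all $\beta$ and $\gamma$, with $\kappa$ independent of $N$.

### 2.2 Model for the Observed Image

Given $X$, the $Y_s$ are independent and $Y_s$ has density $f^\theta_{X_s}$. Here $f_k^\theta$ is Gaussian with mean $\mu_k$ and variance $\sigma_k^2$, and $\theta=(\mu_1,\sigma_1^2,\dots,\mu_L,\sigma_L^2)$. The likelihood and the posterior marginals are

$$q_\theta(y)=\sum_xp(x)\prod_sf^\theta_{x_s}(y_s),\qquad \pi_s^\theta(k)=P_\theta(X_s=k\mid Y=y).$$

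The parameter lies in a known compact convex set $\mathcal K$ on which the variances are positive. We assume that no nontrivial permutation of the classes maps a point of $\mathcal K$ into $\mathcal K$. In particular, the classes are distinct.

Let $e=(0,1,\dots,0,1)$. Adding white Gaussian noise of variance $t$ to the image changes $\theta$ to $\theta^t=\theta+te$. We call $t$ the noise level. The letters $c$ and $C$ denote positive constants that depend only on $L$, $\kappa$ and $\mathcal K$.

## 3 ESTIMATION AND SEGMENTATION PROCEDURES

### 3.1 Initial Estimate

For $\omega\in[0,1]$ and a probability vector $w$, let

$$\phi_y(\omega)=\frac1N\sum_se^{i\omega y_s},\qquad \Phi(\theta,w)(\omega)=\sum_kw_ke^{i\omega\mu_k-\omega^2\sigma_k^2/2}.$$

The histogram estimate $\tilde\theta(y)$ minimizes $\min_w\|\phi_y-\Phi(\theta,w)\|$ over $\theta\in\mathcal K$, where the norm is that of $L^2[0,1]$. Define

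$$\mathcal A(y)=\{\theta'\in\mathcal K:\ \log q_{\theta'}(y)\ge\log q_{\tilde\theta(y)}(y)-1\}.$$

This set contains every maximum-likelihood estimate over $\mathcal K$. Since EM never decreases the likelihood [4], it also contains every EM iterate started at $\tilde\theta$, with the maximization step taken over $\mathcal K$.

### 3.2 Ascent Procedures

Consider a procedure, possibly randomized, that computes numbers $v_{k,s}\in[0,1]$ from $Y$ and gives pixel $s$ a label $\hat x_s$ maximizing $v_{k,s}$. We call it an *ascent procedure* if, with probability at least $1-1/N$, some $\hat\theta\in\mathcal A(Y)$ satisfies

$$|v_{k,s}-\pi_s^{\hat\theta}(k)|\le1/N\qquad\text{for all }k,s. \tag{3}$$

For any fixed number of stages, EM/MPM started at $\tilde\theta$ and restricted to $\mathcal K$ is an ascent procedure once the number $T$ of sweeps per stage exceeds a finite threshold. Indeed, a visit to $s$ selects $k$ with probability at least $\kappa f_k(y_s)/\sum_jf_j(y_s)$, whatever the other labels. A sweep therefore satisfies Doeblin's condition with constant $\kappa^N$, and the time averages $v_{k,s}$ have mean square error at most $2\kappa^{-N}/T$, uniformly in $y$ and $\theta$. A stage run at $\theta'$ lowers the log-likelihood by at most $C\sum_{k,s}|v_{k,s}-\pi_s^{\theta'}(k)|(1+y_s^2)$, which tends to zero in mean as $T\to\infty$.

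We measure performance by

$$D(\theta)=E_\theta\sum_{s,k}\big(v_{k,s}-\pi_s^\theta(k)\big)^2,\qquad R(\theta)=E_\theta\sum_s\Big(\max_k\pi_s^\theta(k)-\pi_s^\theta(\hat x_s)\Big).$$

The regret $R(\theta)$ is the expected number of misclassified pixels, minus the smallest expected number attainable with $\theta$ known. Neither quantity is divided by $N$.

## 4 PERFORMANCE ANALYSIS

Theorem 1 is proved in Appendix A, Theorems 2 through 4 in Appendix B, and Theorem 5 in Appendix C.

### 4.1 Accuracy of the Parameter Estimates

**Theorem 1** *For every prior satisfying Equation 1 and every $\theta\in\mathcal K$,*

$$E_\theta\sup_{\theta'\in\mathcal A(Y)}|\theta'-\theta|^2\le C/N.$$

Thus the proviso of [1] holds with this initialization, whether or not EM reaches the global maximum.

### 4.2 Accuracy of the Segmentation

For the two-class Potts model with $\sigma_1^2<\sigma_2^2$, let

$$b_0(\theta)=\gamma_1-\gamma_2+\log\frac{\sigma_1}{\sigma_2}-\frac{(\mu_1-\mu_2)^2}{2(\sigma_2^2-\sigma_1^2)}.$$

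**Theorem 2** *For every prior satisfying Equation 1 there is a function $\Delta:\mathcal K\to[1,\infty)$ such that*

$$\int_J\Delta(\theta^t)\,dt\le C \tag{4}$$

*for every $\theta$ and every interval $J$ on which $\theta^t\in\mathcal K$. Every ascent procedure satisfies the following bounds at each $\theta\in\mathcal K$.*

*(a) $D(\theta)\le C\Delta(\theta)$.*

*(b) $R(\theta)\le C\Delta(\theta)$ if the true variances are equal.*

*(c) $R(\theta)\le C'\Delta(\theta)$ if $L=2$, the prior is given by Equation 2 with $\beta>0$, $\sigma_1^2<\sigma_2^2$, and $b_0(\theta)\notin\{-2\beta,-3\beta,-4\beta\}$. The constant $C'$ may also depend on $\theta,\beta,\gamma$, but not on $N$.*

*(d) $R(\theta)\le CN^{1/4}\Delta(\theta)^{3/4}$ in all cases.*

By Equation 4, $\Delta\le C/\varepsilon$ outside a set of noise levels of measure at most $\varepsilon$. This set may depend on $N$ and on the prior. Outside it, in cases (b) and (c), estimating the parameters costs a bounded number of pixels in the whole image.

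Since $b_0(\theta^t)$ is strictly increasing in $t$, the condition in (c) excludes at most three noise levels. The sample parameters in Table 2 of [1] give $b_0\approx-1.24$, so they satisfy the condition at the value $\beta=2.4$ used there.

**Theorem 3** *In Theorem 2, $\Delta(\theta)\le C\sqrt N$ whenever $\theta\pm N^{-1/2}e\in\mathcal K$.*

### 4.3 Unknown Label Field Parameters

**Theorem 4** *Suppose that the labels are drawn from $p^*$ while the procedure uses $p$. Suppose that both satisfy Equation 1 and that $p^*\le e^Bp$. Let $D$ and $R$ be computed under $p^*$, relative to the posterior marginals of $p^*$. Then Theorem 2 holds with $C(1+B)^C$ on the right side of Equation 4. In part (c), it is $p^*$ that must be a Potts model.*

If $(\beta,\gamma)$ is known only to lie in a fixed bounded set, let $p$ be the average of the Potts models over a grid of spacing $1/N$. Equation 1 is preserved by averaging. Moving to the nearest grid point changes log-probabilities by $O(1)$, so $B=O(\log N)$. Unknown $\beta$ and $\gamma$ therefore cost at most a power of $\log N$ in Equation 4.

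### 4.4 Lower Bounds

The following bounds apply to all procedures.

**Theorem 5** *(a) Let $p$ satisfy Equation 1, let $\theta\in\mathcal K$, and obtain $\theta'$ by adding $\sigma_1/\sqrt N$ to $\mu_1$. Then $D(\theta)+D(\theta')\ge c$.*

*(b) There are absolute constants $u,c>0$ with the following property. Let $L=2$, let the variances be 1, and let $\theta_0$ and $\theta_1$ have means $\pm1$ and $\pm(1+u/\sqrt N)$, respectively. For every large $N$ there is a prior satisfying Equation 1 with $\kappa=1/4$ for which every procedure has $R(\theta_0)+R(\theta_1)\ge c\sqrt N$.*

Part (a) shows that constant order for $D$ is the best possible for every prior. Part (b) shows that Theorem 3 is sharp, and that Equation 4 cannot be replaced by a pointwise constant bound. The prior in (b) is not a Potts model.

## 5 CONCLUSION

For Gaussian classes and any prior satisfying Equation 1, estimating the class parameters by an ascent procedure causes a bounded total error in the posterior marginals at most noise levels. With equal variances, or with two classes and a Potts prior with $\beta>0$, it then costs a bounded number of pixels. We do not know whether the Potts model has exceptional noise levels. Nor do we know whether the factor $N^{1/4}$ can be removed for Potts models with three or more classes and unequal variances.

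## APPENDIX A: Proof of Theorem 1

All upper bounds are trivial for bounded $N$, so we assume $N\ge C$. Fix $r>0$ so small that the closed $r$-neighborhood $\mathcal K'$ of $\mathcal K$ still has the properties required in Section 2.2.

Call a random variable $Z$ *tame* if $\|Z\|_m\le(Cm)^C$ for all $m\ge1$. Sums and products of boundedly many tame variables are tame. For a continuous martingale $M$ and $m\ge2$, the inequalities of Doob and Burkholder [16] give

$$\big\|\sup|M|\big\|_m\le2\|M_{\rm end}\|_m,\qquad \|\langle M\rangle^{1/2}\|_m\le Cm\|M_{\rm end}\|_m.$$

Hence a martingale with a tame final value has a tame supremum and a tame quadratic variation.

### A.1 The Histogram Estimate

**Lemma 1** *If $\theta\in\mathcal K$ and $\min_kw_k\ge\kappa/2$, then $|\tilde\theta(y)-\theta|\le C\|\phi_y-\Phi(\theta,w)\|$ for every $y$. Moreover,*

$$P_\theta(\sqrt N|\tilde\theta-\theta|\ge x)\le Ce^{-cx^2}. \tag{5}$$

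*The same holds with $\mathcal K'$ in place of $\mathcal K$.*

*Proof.* For the first claim it suffices to show that $\|\Phi(\theta,w)-\Phi(\theta',w')\|\ge c|\theta-\theta'|$ for all $\theta'\in\mathcal K$ and all probability vectors $w'$. If this fails, take a convergent sequence along which the ratio tends to zero.

In the limit the two mixtures coincide. Distinct Gaussians are linearly independent, so $\theta'$ is a permutation of $\theta$. Hence $(\theta',w')=(\theta,w)$. At this point the derivative of $\Phi$ is injective, because the functions $\omega^je^{i\omega\mu_k-\omega^2\sigma_k^2/2}$, $j=0,1,2$, are linearly independent. So $\Phi$ is bi-Lipschitz nearby, a contradiction.

Let $w(X)$ be the vector of class fractions. By Equation 1 each class count dominates a binomial $(N,\kappa)$ variable. Thus $\min_kw_k(X)\ge\kappa/2$ except with probability $Ce^{-cN}$.

Given $X$, the variable $\xi=\sqrt N\|\phi_Y-\Phi(\theta,w(X))\|$ has mean at most 1, and one pixel changes it by at most $2/\sqrt N$. The bounded differences inequality gives $P(\xi>1+x\mid X)\le e^{-x^2/2}$. Equation 5 follows, since only $x\le C\sqrt N$ matters. ∎

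### A.2 The Likelihood Along a Noise Path

Fix $\theta$ and $0\le\tau\le r/(2\sqrt L)$ with $\theta^t\in\mathcal K$ for $0\le t\le\tau$. Put

$$\theta_h^t=\theta^t+h/\sqrt N,\qquad \Lambda_h(t,y)=\log\frac{q_{\theta_h^t}(y)}{q_{\theta^t}(y)}.$$

Let $\mathcal H$ be the set of $h$ such that $\theta_h^t\in\mathcal K$ for some $t\in[0,\tau]$, and let $\mathcal H^+$ be its 1-neighborhood. Then $\theta_h^t\in\mathcal K'$ for all $h\in\mathcal H^+$ and $t\in[0,\tau]$.

Under $P_h$, let $(X,Y^0)$ follow the model with prior $p$ and parameter $\theta_h^0$, and let $Y^t-Y^0$ be an independent standard Brownian motion in $\mathbb R^N$. Then $Y^t$ has parameter $\theta_h^t$. Write $P=P_0$; tameness refers to $P$ unless stated otherwise.

The $\sigma$-fields $\mathcal F_t=\sigma(Y^{t'}:t\le t'\le\tau)$ increase as $t$ decreases. With $\ell(h)=\sum_s\log f_{X_s}^{\theta_h^0}(Y_s^0)$, we have

$$e^{\Lambda_h(t,Y^t)}=E[e^{\ell(h)-\ell(0)}\mid\mathcal F_t]. \tag{6}$$

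Let $U=N^{-1}\sum_s(1+(Y_s^0)^2)$ and $\Xi_h=|\nabla\ell(h)|+U$. The derivatives of $\ell$ of orders 2 through $L+2$ are bounded by $CU$ wherever $\theta_h^0\in\mathcal K'$. Under $P_h$ and given $X$, the vector $\sqrt N\,\nabla\ell(h)$ is a sum of $N$ independent centered terms with uniformly exponential tails. Hence, for each fixed $\lambda$ and all large $N$,

$$E_he^{\lambda\Xi_h}\le C_\lambda\qquad(h\in\mathcal H^+). \tag{7}$$

**Lemma 2** *There is a tame $W\ge0$ such that, for all $t\in[0,\tau]$ and $h\in\mathcal H$,*

$$-W(1+|h|^2)\le\Lambda_h(t,Y^t)\le W-c|h|^2.$$

*Proof.* Equation 6, Jensen's inequality and Taylor's formula give $\Lambda_h\ge-C(1+|h|^2)E[\Xi_0\mid\mathcal F_t]$. The supremum of this martingale is tame, which proves the lower bound.

For the upper bound, let $g$ range over a maximal 1-separated subset of $\mathcal H$, and set

$$M_g(t)=E[e^{\ell(g)-\ell(0)+C\Xi_g}\mid\mathcal F_t].$$

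By Taylor's formula, $e^{\Lambda_h(t,Y^t)}\le M_g(t)$ when $|h-g|\le1$. By Equation 7, $EM_g(\tau)\le C$.

Let $F$ be the event that the histogram estimate over $\mathcal K'$, computed from $Y^\tau$, is within $|g|/(2\sqrt N)$ of $\theta^\tau$. Equation 5 gives $P(F^c)+P_g(F)\le Ce^{-c|g|^2}$. Therefore, by Cauchy–Schwarz and Equation 7,

$$E\sqrt{M_g(\tau)}\le\big(E_g[e^{C\Xi_g}1_F]\big)^{1/2}+\big(CP(F^c)\big)^{1/2}\le Ce^{-c_1|g|^2}$$

for a constant $c_1>0$. As $t$ decreases, $\sqrt{M_g(t)}$ is a nonnegative supermartingale. Its maximal inequality yields

$$P\Big(\sup_t\log M_g(t)+c_1|g|^2\ge x\Big)\le Ce^{-x/2-c_1|g|^2/2}.$$

Summing over $g$ shows that $\sup_{g,t}(\log M_g(t)+c_1|g|^2)$ has an exponential upper tail. ∎

### A.3 Removing One or Two Pixels

For $A\in\mathcal C$, let $c_A^\theta(z)=P_\theta(X_A=z\mid Y_{S\setminus A}=y_{S\setminus A})$. Equation 1 implies $c_A^\theta(z)\ge\kappa^2$. We have

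$$q_\theta(y)=q_\theta(y_{S\setminus A})\,m^\theta_{c_A^\theta}(y_A),\qquad m_a^\theta(y_A)=\sum_za(z)\prod_{s\in A}f^\theta_{z_s}(y_s). \tag{8}$$

Let $\mathcal A_A(y)$ be the union of the sets $\mathcal A(y')$, over all $y'$ that agree with $y$ outside $A$ and satisfy $|y'_s|\le N^{1/4}$ on $A$. Define

$$H_A^\theta(y)=\sqrt L+\sqrt N\sup_{\theta'\in\mathcal A_A(y)}|\theta'-\theta|.$$

Neither $\mathcal A_A(y)$ nor $H_A^\theta(y)$ depends on $y_A$.

**Lemma 3** *The variable $V=\sup_{t\in[0,\tau]}\max_{A\in\mathcal C}H_A^{\theta^t}(Y^t)$ is tame.*

*Proof.* The process $e^{\omega^2t/2}\big(\phi_{Y^t}-\Phi(\theta^t,w(X))\big)(\omega)$ is an $L^2[0,1]$-valued martingale in increasing $t$. By Doob's inequality and the proof of Lemma 1,

$$\bar\xi=\sup_t\sqrt N\|\phi_{Y^t}-\Phi(\theta^t,w(X))\|$$

is tame.

Suppose that $\min_kw_k(X)\ge\kappa/2$ and $\sup_{s,t}|Y_s^t|\le N^{1/4}$. Let $y'$ be a modification of $Y^t$ on $A$ as above. By Lemma 1, $\tilde\theta(y')=\theta^t_{\tilde h}$ with $|\tilde h|\le C(1+\bar\xi)$. Equation 8 and the bound $c_A^\theta\ge\kappa^2$ give

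$$|\Lambda_h(t,y')-\Lambda_h(t,Y^t)|\le C(1+|h|).$$

If $\theta_h^t\in\mathcal A(y')$, then $\Lambda_h(t,y')\ge\Lambda_{\tilde h}(t,y')-1$. Lemma 2 now gives $|h|^2\le C(1+W)(1+\bar\xi)^2$, and the right side is tame.

The excluded event has probability at most $CNe^{-c\sqrt N}$, and $V\le C\sqrt N$ always. Its contribution to $\|V\|_m$ is therefore at most $Cm^3$. ∎

To prove Theorem 1, take $\tau=0$. We have $\mathcal A(Y)\subset\mathcal A_A(Y)$ except with probability $CNe^{-c\sqrt N}$, and $EV^2\le C$. This completes the proof.

## APPENDIX B: Proofs of Theorems 2, 3 and 4

We work in the setting of Theorem 4; Theorem 2 is the case $p^*=p$, $B=0$. A star marks quantities computed with $p^*$. Define

$$\delta_A^\theta=N^{-1/2}+\sup_{\theta'\in\mathcal A_A(Y)}\big(|c_A^{\theta'}-c_A^{*\theta}|+|\theta'-\theta|\big),\qquad \Delta(\theta)=\sum_{A\in\mathcal C}E_\theta^*(\delta_A^\theta)^2.$$

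The variable $\delta_A^\theta$ is at most $C$ and does not depend on $Y_A$. Also $\Delta\ge1$.

### B.1 Proof of Equation 4

The first lemma recovers label probabilities from derivatives in the gray levels.

**Lemma 4** *For $A\in\mathcal C$, $\theta,\theta'\in\mathcal K$ and probability vectors $a,a'$,*

$$|a'-a|^2\le C\int_{[0,1]^A}\Big|\nabla\log\frac{m_{a'}^{\theta'}}{m_a^\theta}\Big|^2dy_A+C|\theta'-\theta|^2.$$

*Proof.* On the cube the mixtures are bounded above and below, and their logarithmic gradients are Lipschitz in the parameter. So we may assume $\theta'=\theta$. Let $I$ denote the integral.

By the Poincaré inequality, $\log(m^\theta_{a'}/m^\theta_a)$ is within $C\sqrt I$ in $L^2$ of its mean, which we call $\log\lambda$. Hence $\|m^\theta_{a'}-\lambda m^\theta_a\|_2\le C\sqrt I$. The functions $\prod_sf^\theta_{z_s}$ are linearly independent on the cube, uniformly over the compact set $\mathcal K$. Thus $|a'-\lambda a|\le C\sqrt I$. Summing the coordinates gives $|1-\lambda|\le C\sqrt I$, and the lemma follows. ∎

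The second lemma controls these derivatives simultaneously for all parameters that the procedure could select. We use the path of Section A.2 and write $\partial_s=\partial/\partial y_s$.

**Lemma 5** *The following variable is tame:*

$$Z=V^2+\int_0^\tau\sum_s\ \sup_{|h|\le V,\ \theta_h^t\in\mathcal K}\big(\partial_s\Lambda_h(t,Y^t)\big)^2\,dt.$$

*Proof.* For $h\in\mathcal H^+$, let

$$Z_h=\int_0^\tau\sum_{1\le|\alpha|\le L+2}\big|\nabla_y\partial_h^\alpha\Lambda_h(t,Y^t)\big|^2dt.$$

Put $M_\alpha(t,y)=\partial_h^\alpha q_{\theta_h^t}(y)/q_{\theta_h^t}(y)$. Differentiation under the integral sign gives

$$M_\alpha(t,Y^t)=E_h\big[e^{-\ell(h)}\partial_h^\alpha e^{\ell(h)}\mid\mathcal F_t\big].$$

The variable being conditioned is bounded by $C(1+\Xi_h)^{|\alpha|}$. So this martingale has a tame supremum and a tame quadratic variation under $P_h$.

Quadratic variation is a limit of sums of squared increments and does not depend on the direction of time. By Itô's formula in increasing $t$, it equals $\int_0^\tau|\nabla_yM_\alpha|^2dt$. Each $\partial_h^\alpha\Lambda_h$ is a fixed polynomial in the $M_{\alpha'}$ with $|\alpha'|\le|\alpha|$. By the chain rule, $Z_h$ is tame under $P_h$.

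We next change measure. A direct Gaussian calculation gives $E_h(dP/dP_h)^{1+\varepsilon}\le e^{C\varepsilon|h|^2}$ for $0<\varepsilon\le c$. For $n\ge C$, Hölder's inequality therefore gives

$$EZ_h^m\le(E_hZ_h^{mn})^{1/n}e^{C|h|^2/n}.$$

Taking $n=C+|h|^2$ shows that $\|Z_h\|_m\le(Cm(1+|h|^2))^C$ under $P$. By Minkowski's inequality,

$$\bar Z=\int_{\mathcal H^+}(1+|h|)^{-K}Z_h\,dh$$

is tame for a sufficiently large constant $K$.

Sobolev's inequality in $\mathbb R^{2L}$ states that

$$|F(h)|^2\le C\sum_{|\alpha|\le L+1}\int_{|g-h|\le1}|\partial^\alpha F(g)|^2dg.$$

Apply it to $F=\nabla_h\partial_s\Lambda_h$ along the segment from 0 to $h$, which lies in $\mathcal H$ by convexity. Since $\partial_s\Lambda_0=0$, the supremum in the definition of $Z$ is at most

$$CV^2\int_{g\in\mathcal H^+,\,|g|\le V+1}\ \sum_{1\le|\alpha|\le L+2}(\partial_s\partial_g^\alpha\Lambda_g)^2\,dg.$$

Summing over $s$ and integrating over $t$ gives $Z\le V^2+CV^2(V+2)^K\bar Z$, which is tame. ∎

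Now define

$$\rho_A^\theta=\sup\big\{|c_A^{\theta'}-c_A^\theta|+|\theta'-\theta|:\ \theta'\in\mathcal K,\ \sqrt N|\theta'-\theta|\le H_A^\theta\big\}.$$

Given $Y^t_{S\setminus A}$, the radius $H_A^{\theta^t}$ is fixed, and $Y_A^t$ has density at least $c$ on the unit cube. Lemma 4 and Equation 8 therefore give

$$(\rho_A^{\theta^t})^2\le CE^*\Big[\sum_{s\in A}\sup_h(\partial_s\Lambda_h)^2\ \Big|\ Y^t_{S\setminus A}\Big]+\frac{C(H_A^{\theta^t})^2}{N},$$

where the supremum is over $|h|\le H_A^{\theta^t}$ with $\theta_h^t\in\mathcal K$. We have $H_A^{\theta^t}\le V$, and each pixel belongs to at most five sets $A$. Hence

$$\int_0^\tau\sum_AE^*(\rho_A^{\theta^t})^2dt\le CE^*Z\le C(1+B)^C. \tag{9}$$

For the last step, $P^*\le e^BP$ implies $E^*Z\le e^{B/m}\|Z\|_m$, and we take $m=1+B$.

It remains to compare the two priors. Verdú's identity [10], in its relative Fisher information form, states that

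$$-\frac d{dt}\mathrm{KL}(q^*_{\theta^t}\,\|\,q_{\theta^t})=\frac12E^*\Big|\nabla_y\log\frac{q^*_{\theta^t}}{q_{\theta^t}}(Y^t)\Big|^2.$$

The relative entropy lies in $[0,B]$. So Lemma 4, applied as above, gives

$$\int_0^\tau\sum_AE^*|c_A^{\theta^t}-c_A^{*\theta^t}|^2dt\le CB.$$

Finally, $\delta_A^\theta\le N^{-1/2}+\rho_A^\theta+|c_A^\theta-c_A^{*\theta}|$, and $J$ is a union of at most $C$ intervals of length at most $r/(2\sqrt L)$. This proves Equation 4 and its version in Theorem 4.

### B.2 Proof of Parts (a) Through (d)

We drop the stars and the superscript $\theta$ from the true quantities. The event that Equation 3 fails or that $\max_s|Y_s|>N^{1/4}$ contributes at most $C$ to $D$ and $R$.

Outside this event $\hat\theta\in\mathcal A_A(Y)$ for every $A$. The estimated and true values of $\log\big(c_A(z)\prod_{s\in A}f_{z_s}(Y_s)\big)$ then differ by at most $C\delta_A(1+|Y_A|^2)$. For $s\in A$, the same bound, with a larger $C$, applies to the posterior log odds at $s$ and to $|v_{k,s}-\pi_s(k)|$. Taking $A=\{s\}$ and integrating over $Y_s$ proves (a).

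Let $G_{kj}=\log(\pi_s(k)/\pi_s(j))$. Suppose that $k$ is an optimal label and the procedure chooses $j\ne k$. By Equation 3, the log odds of $k$ against $j$ under $\hat\theta$ are at most $C/N$. Also $\pi_s(k)-\pi_s(j)\le G_{kj}$. Hence, for every $A\ni s$, the loss at $s$ is at most

$$\eta_A\sum_{j\ne k}1\{|G_{kj}|\le\eta_A\},\qquad \eta_A=C\delta_A(1+|Y_A|^2). \tag{10}$$

Take $A=\{s\}$ and condition on the other pixels. Then $\delta_A$ is fixed, and $G_{kj}$ equals $\log(f_k/f_j)(Y_s)$ plus a constant. On $[n,n+1]$ the conditional density of $Y_s$ is at most $Ce^{-cn^2}$.

If the variances are equal, $G_{kj}$ is affine with slope of magnitude at least $c$, so $\{|G_{kj}|\le\eta\}$ has length at most $C\eta$. Summing over $n$ bounds the conditional loss by $C\delta_A^2$. This proves (b).

In general $G_{kj}$ is a polynomial of degree at most two, whose vector of nonconstant coefficients has norm at least $c$. The same set then meets $[n,n+1]$ in length at most $C\sqrt{(1+|n|)\eta}$. The conditional loss is at most $C\delta_A^{3/2}$, and Hölder's inequality proves (d).

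For (c), let primed constants depend also on $\theta,\beta,\gamma$. Write

$$b(y)=\gamma_1-\gamma_2+\log(f_2/f_1)(y)=b_0+a(y-y_0)^2,\qquad a>0.$$

Then $G_{21}=b(Y_s)+g$, where $g$ depends only on the other pixels. Let $d\in\{2,3,4\}$ be the number of neighbors of $s$. If $b(Y_u)\to\infty$ at every neighbor $u$, then $g\to d\beta$, uniformly in the remaining data and in $N$. Since $b_0+d\beta\ne0$, we can choose $c',C'$ so that one of the following cases always holds.

1. $|Y_s-y_0|>c'$. Here $|\partial_sG_{21}|$ is bounded below, and the argument for (b) applies.
2. $|G_{21}|\ge c'$. Here Equation 10 is at most $C'\eta_{\{s\}}^2$.
3. $|Y_s-y_0|\le c'$, and $|Y_u-y_0|\le C'$ for some neighbor $u$.

In the third case let $I_s=1\{X_s=2\}$, and take covariances under the posterior. Then

$$\frac{\partial G_{21}}{\partial b(Y_u)}=\frac{\operatorname{Cov}(I_s,I_u)}{\operatorname{Var}(I_s)}.$$

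Condition on all labels except those of $s$ and $u$. The conditional covariance is that of two spins with positive coupling and bounded fields, so it is bounded below by a positive constant. Both conditional means are increasing functions of the other labels. Their covariance is nonnegative, because increasing functions are positively correlated in a ferromagnetic Ising model with arbitrary fields [17]. Thus the displayed derivative is bounded below by a positive constant independent of $N$.

Now take $A=\{s,u\}$ and condition on $Y_{S\setminus A}$. Along each ray from $(y_0,y_0)$ in the rectangle of case 3, the derivative of $G_{21}$ with respect to the squared radius is bounded below. Hence $\{|G_{21}|\le\eta\}$ has area at most $C'\eta$ in this rectangle. By Equation 10 the conditional loss there is at most $C'\delta_A^2$. Summing over $s$ and $u$ proves (c), and completes the proofs of Theorems 2 and 4.

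### B.3 Proof of Theorem 3

Here $p^*=p$. Let $U(y)=N^{-1}\sum_s(1+y_s^2)$. For each $x$, the second derivative of $t\mapsto\sum_s\log f_{x_s}^{\theta^t}(y_s)$ is at least $-CNU(y)$. Apply Jensen's inequality with $t$ uniform on $[-N^{-1/2},N^{-1/2}]$, so that the linear term averages to zero. Summing over $x$ gives

$$q_\theta(y)\le e^{CU(y)}\frac{\sqrt N}2\int_{|t|\le N^{-1/2}}q_{\theta^t}(y)\,dt.$$

We have $U(Y)\le C$ except with probability $e^{-cN}$. For these $t$, both $\theta$ and $\mathcal A_A(y)$ lie within $H_A^{\theta^t}/\sqrt N$ of $\theta^t$. Hence $\delta_A^\theta\le N^{-1/2}+2\rho_A^{\theta^t}$. By Equation 9,

$$\Delta(\theta)\le C+C\sqrt N\int_{|t|\le N^{-1/2}}\sum_AE_{\theta^t}(\rho_A^{\theta^t})^2dt\le C\sqrt N.$$

This completes the proof.

## APPENDIX C: Proof of Theorem 5

### C.1 Part (a)

For any procedure,

$$D(\theta)+D(\theta')\ge\frac12\sum_s\int\min(q_\theta,q_{\theta'})\,|\pi_s^\theta-\pi_s^{\theta'}|^2dy.$$

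Fix $y_{S\setminus s}$. The log odds of label 1 against label 2 under the two parameters differ by an affine function of $y_s$ with slope $1/(\sigma_1\sqrt N)$. For $y_s\in[0,1]$, the conditional densities and the posterior probabilities are bounded below. The $s$th integral is therefore at least

$$\frac cN\int\min(q_\theta,q_{\theta'})(y_{S\setminus s})\,dy_{S\setminus s}.$$

The relative entropy between the two laws of $(X,Y)$ is at most $1/2$. By Pinsker's inequality the last integral is at least $1/2$. Summing over $s$ proves (a).

### C.2 Part (b)

*The prior.* Denote the labels by $\pm1$, and fix words $z^1,\dots,z^M\in\{\pm1\}^N$. With probability $1/2$ choose $z$ uniformly from $\{\pm1\}^N$, and otherwise choose it uniformly from the $M$ words. Obtain $X$ by flipping each entry of $z$ independently with probability $1/4$. This prior satisfies Equation 1 with $\kappa=1/4$.

For $i=0,1$, put

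$$T_i(y)=\tanh\big((1+iu/\sqrt N)y\big),\qquad m_i(y)=\prod_s\tfrac12(f_+^{\theta_i}+f_-^{\theta_i})(y_s),$$

$$I_i(z,y)=\sum_s\log\big(1+z_sT_i(y_s)/2\big),\qquad w_{ij}=e^{I_i(z^j,y)}/M.$$

Bayes' rule gives

$$q_{\theta_i}(y)E_{\theta_i}[X_s\mid y]=\frac{m_i(y)}2\Big[T_i(y_s)+\sum_jw_{ij}\frac{z_s^j/2+T_i(y_s)}{1+z_s^jT_i(y_s)/2}\Big]. \tag{11}$$

Each fraction in the sum has absolute value at most 1.

*Images on which the two optimal segmentations disagree.* Call $s$ contested for $z^j$ if $z_s^jT_i(y_s)\in[-0.3,-0.1]$ for both $i$. Let $F_j$ be the set of images satisfying the following conditions.

1. There are at least $cN$ contested pixels for $z^j$, and $m_1\ge cm_0$.
2. $2\le w_{0j}<4$ and $w_{1j}\le0.02$.
3. $\sum_{j'\ne j}w_{ij'}\le0.02$ for both $i$.

These sets are disjoint. On $F_j$, at a contested pixel, $z_s^j$ times the bracket in Equation 11 is at least $-0.3+0.4-0.02=0.08$ for $i=0$. It is at most $-0.1+0.04=-0.06$ for $i=1$. Any decision therefore has the wrong sign under one of the two parameters, and

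$$R(\theta_0)+R(\theta_1)\ge cN\sum_j\int_{F_j}m_0\,dy\ge\frac{cN}{4M}\sum_j\int_{F_j}m_0\,e^{I_0(z^j,y)}dy.$$

The last integrand is the density of $Y$ given $z=z^j$ under $\theta_0$. Draw the words independently and uniformly, and draw $Y$ from this density with $j=1$. By symmetry it suffices to find $M$ for which $P(Y\in F_1)\ge c/\sqrt N$.

*Conditions 1 and 2.* Write $I_i=I_i(z^1,Y)$. Given $Y$, let $\nu_i$ be the product distribution $\nu_i(z)=2^{-N}e^{I_i(z,Y)}$. Under $\nu_i$, the variable $I_i(z,Y)$ has variance at most $N$; call its mean $\bar I_i$. Each term of $\bar I_i$ increases with $|T_i(Y_s)|$, so $\bar I_1\ge\bar I_0$.

The difference $I_0-\bar I_0$ is a sum of independent, identically distributed, centered and nondegenerate terms. Hence $P(I_0\le\bar I_0-30\sqrt N)$ tends to some $\rho>0$, which does not depend on $u$.

Since $\nu_i$ is a conditional likelihood for $z^1$ given $Y$, Taylor expansion shows that $I_1-I_0$ converges in law to $\mathcal N(-u^2\mathcal I/2,\,u^2\mathcal I)$. Here $\mathcal I>0$ is the corresponding Fisher information. Fix $u$ so large that $P(I_1-I_0>-6)<\rho/4$ for large $N$.

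The variables $\log(m_1/m_0)$ and $(I_0-EI_0)/\sqrt N$ are tight, and the fraction of contested pixels converges to a positive constant. Thus, for suitable $c$ and $C$, there is an event $F$ of probability at least $\rho/2$ on which condition 1 holds and

$$I_0\le\bar I_0-30\sqrt N,\qquad I_1-I_0\le-6,\qquad |I_0-EI_0|\le C\sqrt N.$$

This event depends only on $(z^1,Y)$.

On $F$, the integer $n$ defined by $2\le2^{-n}e^{I_0}<4$ takes at most $C\sqrt N$ values. All are positive, because $EI_0\ge cN$. Choose $M=2^n$ for the most probable value. With probability at least $c/\sqrt N$, the event $F$ then occurs together with $2\le w_{01}<4$. In that case $w_{11}\le4e^{-6}<0.02$, so condition 2 holds.

*Condition 3.* Condition on such a pair $(z^1,Y)$. Then $\log M\le\bar I_i-30\sqrt N$ for both $i$. Averaging over the other words and using Chebyshev's inequality gives

$$E\min\Big(1,\sum_{j\ne1}w_{ij}\Big)\le E_{\nu_i}\min\big(1,Me^{-I_i(z,Y)}\big)\le\frac1{225}+e^{-15\sqrt N}.$$

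By Markov's inequality, each of the two sums in condition 3 exceeds $0.02$ with probability less than $1/4$. Hence $P(Y\in F_1)\ge c/\sqrt N$, and some fixed choice of words gives the required prior. This completes the proof.
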